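\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\bj}{\boldsymbol{j}}

\title{Classification from Pairwise Similarity and Other Weak Supervision:\\ A Computational Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for learning from similar pairs, and from many other kinds of weak supervision, rewrite the classification risk so that an ordinary supervised learner can minimize it. The rewriting sometimes breaks down, for example when the classes are balanced, even though the data still determine the decision boundary. We show that no other general and efficient method can then take its place. For every class-conditional scheme with bags of fixed size, agnostic learning reduces to supervised learning if and only if the risk can be rewritten. In the realizable case, the classes that can be told apart are exactly those separated by a color refinement procedure. Our lower bounds are exponential and unconditional for learners that use an empirical risk minimization oracle. Assuming indistinguishability obfuscation, we also prove hardness for arbitrary polynomial-time learners. As a consequence, the factor $1/|2\pi_+-1|$ in similar--unlabeled classification is statistically unnecessary but is optimal for oracle-efficient methods.
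\end{abstract}

\section{Introduction}

Class labels are often expensive or sensitive, while indirect information about them is easy to collect. A widely used way to exploit such information is \emph{risk rewriting}. One expresses the classification risk as an expectation of corrected pointwise losses on the observed data, and passes these losses to a supervised learner. This has been done for noisy labels \citep{Natarajan13}, positive and unlabeled data \citep{Plessis14}, and many other settings \citep{Rooyen18,Sugiyama22,Chiang23}.

\citet{Bao18} applied the recipe to similar pairs and unlabeled points (SU classification). Their estimator divides by $2\pi_+-1$, where $\pi_+$ is the prior of the positive class, so it does not exist for balanced classes. The same difficulty appears with dissimilar pairs \citep{Shimada21} and triplet comparisons \citep{Cui20}.

A second line of research fits a model to the pairs or bags jointly \citep{Zhang20,Bao22,Wang23}. In particular, \citet{Bao22} showed that pairwise labels determine a binary decision boundary at every class-prior. However, these methods optimize objectives that couple the predictions at several points, and the ability to train a supervised classifier does not obviously help with such objectives.\footnote{The estimator of \citet{Wei23} is pointwise, but its weights involve the unknown class-posteriors.} Co-training does reduce to noise-tolerant supervised learning, but it starts from a weak predictor \citep{Blum98}. Such a predictor is known to be obtainable for special models, including linear separators \citep{Balcan10}.

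This leaves a basic question. \emph{Which kinds of weak supervision can be used efficiently with every model that we can train from labels?} We answer it for all schemes in which a bag of fixed size is observed with a signal that depends on its hidden labels. Table~\ref{tab:examples} gives examples. We make three contributions.

\begin{enumerate}
\item We give a combinatorial procedure that partitions the classes, and we show that at most $k-1$ calls to a supervised learner recover this partition in the realizable case with $k$ classes (Section~\ref{sec:setting}).
\item We prove that nothing finer can be learned efficiently in general, and that agnostic learning requires risk rewriting (Section~\ref{sec:lower}). This holds unconditionally for learners that use an empirical risk minimization (ERM) oracle. Under cryptographic assumptions, it also holds for polynomial-time learners that know the whole model.
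\item We determine the role of the class-prior in SU classification (Section~\ref{sec:prior}). For a model with $2^d$ classifiers, $O(d)$ pairs suffice for small constant error, while oracle-efficient learning takes $\Theta(d/(2\pi_+-1)^2)$ pairs.
\end{enumerate}

\begin{table}[t]
\centering
\small
\caption{What can be reduced to supervised learning. Unlabeled data are available in every row.}
\label{tab:examples}
\begin{tabular}{lll}
\toprule
Scheme & Agnostic case & Realizable case\\
\midrule
Positive points (binary); label proportions & yes & all classes\\
Similar pairs, $k=2$, $\pi_+\ne1/2$ & yes & both classes\\
Similar pairs, $k=2$, $\pi_+=1/2$ & no & nothing\\
Similar pairs, $k\ge3$ & no & classes up to equality of priors\\
Adjacency in a graph on $k\ge3$ balanced classes & no & color refinement of the graph\\
\bottomrule
\end{tabular}
\end{table}

Computational costs of weak supervision were studied by \citet{Yi16}, who found polynomial gaps for sparse Gaussian models with noisy labels in a statistical query model. Lower bounds for ERM oracles are known in online learning \citep{Hazan16}. The device of adding to a model one random classifier that the oracle never returns is also used by \citet{Dughmi26}. Cryptographic separations between learning models include that of \citet{Bun16}. The tools specific to our proofs are a comparison inequality for halfspaces (Lemma~\ref{lem:halfspace}) and a way to hide a secret from any polynomial number of bags (Section~\ref{sec:crypto}).

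\section{Classification from Weak Supervision and Unlabeled Data}
\label{sec:setting}

This section defines the schemes and gives the reductions to supervised learning.

\subsection{Preliminaries}

Let $\cX$ be an input space and $[k]=\{1,\dots,k\}$ the label set, with $k\ge2$. The label $Y$ has prior $\pi$, where $\pi_{\min}=\min_a\pi_a>0$. Given $Y=a$, the input $X$ has law $p_a$. The marginal is $p=\sum_a\pi_ap_a$. For a loss $\ell:[k]^2\to[0,1]$, the risk of $h:\cX\to[k]$ is
\[
R_\ell(h)=\E\,\ell(h(X),Y).
\]
A \emph{model} is a set $\cH$ of at most $2^d$ classifiers. \emph{Agnostic} learning asks for small excess risk $R_\ell(\hat h)-\min_{h\in\cH}R_\ell(h)$. In the \emph{realizable} case, $Y=h^*(X)$ almost surely for some $h^*\in\cH$, and we use the zero-one loss. The output $\hat h$ need not belong to $\cH$.

We use two notions of efficiency.

\textbf{ERM oracle:} Given points $x_l$ and arbitrary cost functions $c_l:[k]\to\mathbb R$, the oracle returns some minimizer of $\sum_lc_l(h(x_l))$ over $h\in\cH$. This covers every pointwise loss, with weights of either sign. An \emph{oracle learner} knows $\cX$ and $d$ but accesses $\cH$ only through the oracle. It is \emph{oracle-efficient} if, for every model and oracle, it reaches excess risk $\varepsilon$ with probability $2/3$ using $\mathrm{poly}(d,1/\varepsilon)$ samples and calls. Its other computations are unrestricted.

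\textbf{Polynomial time:} A \emph{problem} specifies, for each size $n$, a model $\cH_n$ of polynomial-size circuits and a set of instances $(p_1,\dots,p_k)$. A supervised learner is \emph{$\gamma$-accurate} if the following holds. Given i.i.d.\ examples $(X,\tilde Y)$, where $X$ follows any mixture of the $p_a$ of an instance and the conditional law of $\tilde Y$ is arbitrary, it reaches zero-one excess risk $\gamma$ with probability $1-o(1)$.

\subsection{Weak Supervision Schemes}

\begin{definition}
A \emph{scheme} consists of the prior $\pi$, a bag size $t$, and a distribution $Q$ of $(Y_1,\dots,Y_t,S)$, where $Y_i\in[k]$ and the signal $S$ takes finitely many values. A \emph{bag} $(X_1,\dots,X_t,S)$ is generated by drawing $(Y_1,\dots,Y_t,S)\sim Q$ and then drawing $X_i\sim p_{Y_i}$ independently.
\end{definition}

The learner knows the scheme. It receives i.i.d.\ bags and i.i.d.\ unlabeled points from $p$. Several sources of weak data can be concatenated into one bag.

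For SU classification, $t=2$, the signal is constant, and $Y_1=Y_2=a$ with probability $\pi_a^2/\pi_{\mathrm S}$, where $\pi_{\mathrm S}=\sum_a\pi_a^2$. For label proportions, the $Y_i$ are independent and $S$ is their histogram. Noisy and complementary labels, pairwise and triplet comparisons, and multiple-instance learning with independent instances are also schemes.

\subsection{Risk Expression with Weak Data}

We call a scheme \emph{rewritable} if, for every loss $\ell$, there are real functions $\ell_0,\dots,\ell_t$ such that
\begin{equation}
R_\ell(h)=\E_{X\sim p}\,\ell_0(h(X))+\sum_{i=1}^t\E\,\ell_i(h(X_i),S)
\label{eq:rewrite}
\end{equation}
for all input spaces, all $p_1,\dots,p_k$, and all $h$. Define $q_{i,s}\in\mathbb R^k$ by $q_{i,s}(a)=Q(Y_i=a,S=s)$. The next lemma is a version of the familiar invertibility condition \citep{Rooyen18,Chiang23}.

\begin{lemma}
\label{lem:rank}
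A scheme is rewritable if and only if $\pi$ and the vectors $q_{i,s}$ span $\mathbb R^k$.
\end{lemma}

Appendix~\ref{app:upper} contains the proof.

\subsection{Refinement of the Classes}

Even if the risk cannot be rewritten, the signal may distinguish some classes. A classifier for this coarse task can then annotate the other members of a bag, which may distinguish further classes.

Let $\cP$ be a partition of $[k]$, and let $B(a)$ be the block containing $a$. Write $\pi(\cdot\mid B)$ for the prior conditioned on a block $B$. A \emph{context} $\chi=(i,s,(B_j)_{j\ne i})$ specifies a position, a signal, and blocks for the other positions. Put
\begin{equation}
v_\chi(a)=\frac{Q\bigl(Y_i=a,\ S=s,\ Y_j\in B_j\text{ for all }j\ne i\bigr)}{\pi_a}.
\label{eq:v}
\end{equation}

\begin{definition}
The partition $\cP$ is \emph{stable} if every $v_\chi$ is constant on each block. Let $\cP_0=\{[k]\}$. Let $\cP_{r+1}$ be the partition into level sets of $a\mapsto(v_\chi(a))_\chi$, with contexts taken from $\cP_r$. The limit of this sequence is denoted by $\cP^*$.
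\end{definition}

The functions \eqref{eq:v} of a partition are sums of those of any finer partition. By induction, $\cP_{r+1}$ refines $\cP_r$. Hence $\cP^*$ is reached within $k-1$ steps and is stable. When $S$ records adjacency in a graph on balanced classes, this is color refinement, the one-dimensional form of the procedure of \citet{WL68}.

Call $\xi=(S,B(Y_1),\dots,B(Y_t))$ the \emph{profile} of a bag. The information that the profile carries about individual labels, beyond their blocks, is measured by
\begin{equation}
\lambda(\cP)=\sum_{i=1}^t\E\,\bigl\|Q(Y_i=\cdot\mid\xi)-\pi(\cdot\mid B(Y_i))\bigr\|_1^2 .
\label{eq:lambda}
\end{equation}
By \eqref{eq:v}, $\cP$ is stable exactly when $\lambda(\cP)=0$. Stability does not make the labels within a bag independent. For balanced similar pairs, the trivial partition is stable and the two labels are equal.

\subsection{Reduction to Supervised Learning}

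\begin{theorem}
\label{thm:upper}
For every scheme there is a constant $C$ such that the following hold whenever the calls to a $\gamma$-accurate supervised learner succeed.
\begin{enumerate}
\item[(a)] If the scheme is rewritable, then for any loss one call yields excess risk at most $C\gamma$.
\item[(b)] In the realizable case, at most $k-1$ calls yield $\hat h$ such that $\hat h(X)$ and $Y$ lie in the same block of $\cP^*$ with probability at least $1-C\gamma$.
\end{enumerate}
Each example given to the supervised learner is computed from one bag or one unlabeled point.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (a) is the usual use of risk rewriting. Part (b) iterates it in the manner of co-training. An ERM oracle applied to $O(d/\gamma^2)$ examples has accuracy $\gamma$ with any prescribed constant probability, so both parts give oracle-efficient learners.

\section{Computational Lower Bounds}
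\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved. A rule that knows only the block of $Y$ has accuracy at best $\sum_{B\in\cP}\max_{a\in B}\pi_a$. Define the \emph{advantage} of a classifier $g$ by
\[
\adv_\cP(g)=\Bigl(\max_{\varphi:[k]\to[k]}\Pr[\varphi(g(X))=Y]-\sum_{B\in\cP}\max_{a\in B}\pi_a\Bigr)_+ .
\]
The maximum over $\varphi$ lets the learner rename its outputs for free. Thus our bounds concern the separation of the classes, and not merely their names.

\subsection{Learners with an ERM Oracle}

\begin{theorem}
\label{thm:oracle}
For every $t$ and $\alpha>0$ there are $c,d_0>0$ with the following property. Fix a scheme with bag size $t$ and $\pi_{\min}\ge\alpha$, a partition $\cP$, and $d\ge d_0$. There is a random choice of a model with $|\cH|\le2^d$, an ERM oracle, and a realizable distribution, on a fixed domain of size at most $2^d$, such that the following holds.

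Suppose that an oracle learner uses $n_{\mathrm W}$ bags, $n_{\mathrm U}$ unlabeled points, $n_{\mathrm L}$ fully labeled examples, and $T$ oracle calls, where
\[
n_{\mathrm W},\,n_{\mathrm U},\,T\le2^{cd}
\qquad\text{and}\qquad
\lambda(\cP)\,n_{\mathrm W}+n_{\mathrm L}\le cd .
\]
Then its output satisfies $\adv_\cP(\hat h)\le2^{-cd}$ with probability at least $1-2^{-cd}$.
\end{theorem}

We prove this in Appendix~\ref{app:oracle}. Since $\lambda(\cP^*)=0$, splitting a block of $\cP^*$ takes $\Omega(d)$ true labels even with exponentially many bags and calls. That many labels suffice for small constant error without any bags.

An oracle call reveals the target only if the target lies in a certain halfspace. Here a \emph{halfspace} is a set of labelings of the form $\{h:\sum_xc_x(h(x))<\tau\}$. The main step is to show that dependence within bags cannot make a very rare halfspace likely.

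\begin{lemma}
\label{lem:halfspace}
Let $\nu=\bigotimes_x\nu_x$ be a distribution on a finite product of finite sets, with every atom of every $\nu_x$ of mass at least $\alpha$. Let $\rho$ be a distribution on the same space. Suppose that the coordinates can be split into $t$ groups so that, under $\rho$, the coordinates within each group are independent. Put $\Delta=\sum_x\|\rho_x-\nu_x\|_1^2$. Then every halfspace $A$ with $\rho(A)>0$ satisfies
\[
\log\frac1{\nu(A)}\le C_\alpha\Bigl(1+\Delta+t\log\frac1{\rho(A)}\Bigr),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

Appendix~\ref{app:halfspace} gives the proof.

\subsection{Arbitrary Polynomial-Time Learners}
\label{sec:crypto}

Theorem~\ref{thm:oracle} leaves open that every model with a fast, noise-tolerant training algorithm has some structure that makes the bags usable. We rule this out under the following assumption.

\medskip\noindent
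\textbf{Assumption (A).} Indistinguishability obfuscation for polynomial-size circuits and injective one-way functions exist, with security against polynomial-size circuits.
\medskip

Indistinguishability obfuscation was defined by \citet{Barak01} and constructed from well-studied assumptions by \citet{JLS21}. A function of $n$ is \emph{negligible} if it is $n^{-\omega(1)}$.

\begin{theorem}
\label{thm:crypto}
Assume (A). Fix a scheme with rational probabilities, a stable partition $\cP$, and an integer $\kappa\ge1$. There is a realizable problem with the following properties.
\begin{enumerate}
\item[(a)] It has a polynomial-time $n^{-\kappa}$-accurate supervised learner.
\item[(b)] There is a distribution over its instances on which $\E\,\adv_\cP(\hat h)$ is negligible for every polynomial-size learner that receives bags and unlabeled points and outputs a circuit $\hat h$.
\end{enumerate}
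For large $n$, the input length and $\log|\cH_n|$ are bounded by a polynomial that does not depend on $\kappa$.
\end{theorem}

The proof occupies Appendix~\ref{app:crypto}. The labels are pseudorandom, and the inputs carry an obfuscated program that reveals the labels to anyone who presents a sample correlated with them. This gives (a).

The direct argument for (b) is circular. The labels are unpredictable only if the program hides its key, and the program hides its key only if the labels are unpredictable. We break the circle in two steps. First, we replace the bags by indistinguishable ones that are consistent with \emph{every} value of a secret $\Lambda$. Second, we replace the program by an equivalent one that does not contain $\Lambda$ and must list-decode it from its input. Stability is the property that makes this decoding possible.

The proof uses the punctured programming technique of \citet{SW14}. Its second step draws on fuzzy commitments \citep{JW99}, compute-and-compare obfuscation \citep{WZ17,GKW17}, and the use of list-recoverable codes by \citet{HLR21}.

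\subsection{The Dichotomy}

\begin{theorem}
\label{thm:dichotomy}
For every scheme, statements (i) and (ii) below are equivalent. If (A) holds and the scheme has rational probabilities, they are also equivalent to (iii).
\begin{enumerate}
\item[(i)] The scheme is rewritable.
\item[(ii)] For every loss, the scheme has an oracle-efficient agnostic learner.
\item[(iii)] For some $\kappa$, every problem with a polynomial-time $n^{-\kappa}$-accurate supervised learner can be learned from the scheme in polynomial time, for every loss, with expected excess risk $o(1)$.
\end{enumerate}
The same equivalences hold for realizable learning with the zero-one loss, when (i) is replaced by the statement that all blocks of $\cP^*$ are singletons.
\end{theorem}

Appendix~\ref{app:dichotomy} derives this from Theorems~\ref{thm:upper}--\ref{thm:crypto}. The agnostic lower bound uses the balanced error, which is the zero-one error when the prior is uniform. For $k=2$ the agnostic and realizable criteria coincide. Thus a binary scheme either has an unbiased risk estimator of the form \eqref{eq:rewrite}, or it does not in general allow an efficient learner to beat the majority class.

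\section{Relation between Class-Prior and Computation}
\label{sec:prior}

We illustrate the results with three realizable cases.

\textbf{(Case 1) Binary similar pairs:} Let $\theta=2\pi_+-1$ and $|\theta|\le1/2$. A classifier in $\cH$ that agrees on $O(d/\varepsilon)$ similar pairs is, with high probability, within $O(\varepsilon)$ of a function of $Y$. A further $O(d)$ unlabeled points exclude the nearly constant classifiers. Exhaustive search therefore separates the classes from $O(d/\varepsilon)$ samples, whatever $\theta$ is.

On the other hand, $\pi_+^2/\pi_{\mathrm S}-\pi_+=\theta\pi_+\pi_-/\pi_{\mathrm S}$ and $\pi_+\pi_-\le\pi_{\mathrm S}/2$. Hence $\lambda(\cP_0)\le2\theta^2$. By Theorem~\ref{thm:oracle}, an oracle learner with at most $2^{cd}$ calls and unlabeled points needs
\[
\min\bigl\{cd/(2\theta^2),\ 2^{cd}\bigr\}
\]
pairs to gain a constant advantage. The estimator of \citet{Bao18} with the zero-one loss has terms of size $O(1/|\theta|)$. By Hoeffding's inequality, minimizing it reaches any constant error with $O(d/\theta^2)$ samples and one call. Its joint dependence on $d$ and $\theta$ is therefore optimal among oracle-efficient methods for $2^{-cd/3}\le|\theta|\le1/2$.

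\textbf{(Case 2) Multi-class similar pairs:} The span in Lemma~\ref{lem:rank} has dimension at most two, so the scheme is never rewritable for $k\ge3$. The first refinement step gives $v_\chi(a)=\pi_a/\pi_{\mathrm S}$, and the resulting partition is stable. Thus a general efficient method can separate two classes exactly when their priors differ.

\textbf{(Case 3) Identifiable classes:} Let the classes be the vertices of a regular graph with no nontrivial automorphism, such as the Frucht graph. Let $\pi$ be uniform, let $Y_1,Y_2$ be independent draws from $\pi$, and let $S$ record their adjacency.

A map of the vertices that preserves adjacency and non-adjacency is the identity, since two merged vertices could be swapped by an automorphism. A classifier with error $\varepsilon$ therefore contradicts an $\Omega(\varepsilon)$ fraction of the bags. So $O(d/\varepsilon)$ bags determine the classes together with their names. Yet the trivial partition is stable, and Theorems~\ref{thm:oracle} and~\ref{thm:crypto} give instances on which efficient learners have vanishing advantage.

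\section{Conclusion}

We characterized the weak supervision schemes that reduce to supervised learning. Risk rewriting is necessary and sufficient in the agnostic case, and its iteration recovers all that can be recovered in the realizable case.

The lower bounds are worst-case statements about models and do not exclude algorithms for particular models. The problem in Theorem~\ref{thm:crypto} is artificial. Its supervised learner works on mixtures of the class-conditional laws, to an inverse polynomial accuracy fixed in advance. We have not proved a separation under (A) with a distribution-free supervised learner that runs in time $\mathrm{poly}(n,1/\gamma)$ for all $\gamma$ at once. Theorem~\ref{thm:oracle} has neither restriction.

\appendix

\section{Proofs of Lemma~\ref{lem:rank} and Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $V$ be the span. The left side of \eqref{eq:rewrite} equals $\sum_{a,b}\pi_a\ell(b,a)\,p_a(h=b)$. The right side equals $\sum_{a,b}u_b(a)\,p_a(h=b)$, where
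\[
u_b=\ell_0(b)\pi+\sum_{i,s}\ell_i(b,s)q_{i,s}\in V .
\]
If $V=\mathbb R^k$, we can arrange $u_b(a)=\pi_a\ell(b,a)$.

Conversely, take the zero-one loss, $\cX=[k]$, and $p_a$ the point mass at $a$. Changing $h$ at one point at a time shows that $u_b-u_{b'}=\pi_{b'}e_{b'}-\pi_be_b$, where the $e_b$ are the coordinate vectors. These differences span the hyperplane $\{x:\sum_ax_a/\pi_a=0\}$, which does not contain $\pi$. Hence $V=\mathbb R^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a functional
\begin{equation}
\Phi(h)=\E_{X\sim p}\,c_0(h(X))+\sum_{i=1}^t\E\,c_i(h(X_i)),
\label{eq:pointwise}
\end{equation}
where the cost functions take values in $[-A,A]$ and $c_1,\dots,c_t$ are computed from the observed bag. Draw $i$ uniformly from $\{0,\dots,t\}$. Let $X$ be an unlabeled point if $i=0$, and the $i$th member of a bag otherwise. Let $\bar c_i$ be the average of the $k$ values of $c_i$, and draw $\tilde Y=b$ with probability
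\[
\frac1k\Bigl(1-\frac{c_i(b)-\bar c_i}{2A}\Bigr).
\]
The law of $X$ is a mixture of the $p_a$. For every classifier $h$, the error $\Pr[h(X)\ne\tilde Y]$ equals a constant plus $\Phi(h)/(2kA(t+1))$. Thus one call returns $\hat h$ with $\Phi(\hat h)\le\min_\cH\Phi+2kA(t+1)\gamma$. Applying this to \eqref{eq:rewrite} proves (a).

For (b), suppose that $g_r$ predicts the block of $Y$ in $\cP_r$ with error $\varepsilon_r$. Initially $\varepsilon_0=0$. Using the contexts of $\cP_r$, put
\[
\Psi(h)=\sum_\chi\E\,\bigl(v_\chi(h(X))-v_\chi(Y)\bigr)^2 .
\]
Then $\Psi(h^*)=0$. Also, $\Psi(h)$ is at least a positive constant times the probability that $h(X)$ and $Y$ lie in different blocks of $\cP_{r+1}$. For $\chi=(i,s,(B_j)_{j\ne i})$, definition \eqref{eq:v} gives
\[
\E\bigl[v_\chi(h(X))v_\chi(Y)\bigr]
=\E\bigl[v_\chi(h(X_i))\,\one\{S=s,\ Y_j\in B_j\text{ for all }j\ne i\}\bigr].
\]
Replace $Y_j$ by $g_r(X_j)$ in the indicator. This changes the indicator with probability at most $t\varepsilon_r/\pi_{\min}$. Hence, up to an additive constant, $\Psi$ is uniformly within $O(\varepsilon_r)$ of a functional \eqref{eq:pointwise}. One call on fresh data gives $g_{r+1}$ with $\varepsilon_{r+1}=O(\varepsilon_r+\gamma)$. There are at most $k-1$ steps.
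\end{proof}

\section{Proof of Lemma~\ref{lem:halfspace}}
\label{app:halfspace}

Write $c(h)=\sum_xc_x(h(x))$ and $A=\{h:c(h)<\tau\}$. Let $\mu=\rho(\cdot\mid A)$. On each group $G$, the law $\rho_G$ is a product, so
\[
\sum_{x\in G}\KL(\mu_x\|\rho_x)\le\KL(\mu_G\|\rho_G)\le\KL(\mu\|\rho)=\log\frac1{\rho(A)} .
\]
Summing over the groups and using Pinsker's inequality gives
\begin{equation}
\mathcal E:=\sum_x\|\mu_x-\nu_x\|_1^2\le4t\log\frac1{\rho(A)}+2\Delta .
\label{eq:E}
\end{equation}

Define a product measure $\mu'$ as follows. If $\|\mu_x-\nu_x\|_1\le\alpha/2$, let $\mu'_x=\mu_x$. Otherwise, let $\mu'_x$ be the point mass at a minimizer of $c_x$. Since $c$ is additive, $\E_{\mu'}c\le\E_\mu c<\tau$.

In the first case, comparison with the $\chi^2$ divergence gives $\KL(\mu'_x\|\nu_x)\le\|\mu_x-\nu_x\|_1^2/\alpha$. In the second case,
\[
\KL(\mu'_x\|\nu_x)\le\log(1/\alpha)\le4\alpha^{-3}\|\mu_x-\nu_x\|_1^2 .
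\]
Therefore $\KL(\mu'\|\nu)\le4\alpha^{-3}\mathcal E$.

Under $\mu'$, the variable $\Xi=c-\E_{\mu'}c$ is a sum of independent centered terms $\Xi_x$. Every atom of every term has mass at least $\alpha/2$. Hence $\E\Xi_x^4\le(2/\alpha)(\E\Xi_x^2)^2$, and so $\E\Xi^4\le(3+2/\alpha)(\E\Xi^2)^2$. If $\Xi$ is not almost surely zero, H\"older's inequality yields
\[
\frac{(\E\Xi^2)^{3/2}}{(\E\Xi^4)^{1/2}}\le\E|\Xi|=2\,\E(-\Xi)_+\le2\sqrt{\E\Xi^2\,\Pr[\Xi<0]} .
\]
In either case, $\mu'(A)\ge\Pr[\Xi\le0]\ge1/(12+8/\alpha)$.

Finally, data processing gives $\KL(\mu'\|\nu)\ge\mu'(A)\log(1/\nu(A))-\log2$. Thus
\[
\log\frac1{\nu(A)}\le(12+8/\alpha)\bigl(4\alpha^{-3}\mathcal E+\log2\bigr),
\]
and \eqref{eq:E} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

All constants depend only on $t$ and $\alpha$; note that $k\le1/\alpha$.

\textbf{The instance.} Let $N=\lceil2^{d/3}\rceil$ and $\cX=\cP\times[N]$. Let $\nu$ be the law of the labeling that assigns each point $(B,r)$ an independent label from $\pi(\cdot\mid B)$.

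The $\varepsilon$-net theorem \citep{HW87} states that, for a set system of VC dimension $D$ and any distribution, some $O((D/\delta)\log(D/\delta))$ points meet every set of measure at least $\delta$. Halfspaces of labelings in the support of $\nu$ have VC dimension at most $kN+1$. Take $\delta=2^{-d/3}$. For large $d$, we obtain a fixed set $\cH_0$ of fewer than $2^d$ labelings that meets every halfspace of $\nu$-measure at least $\delta$.

An oracle query defines an additive cost $F(h)$. The halfspace $A_F=\{h:F(h)<\min_{\cH_0}F\}$ misses $\cH_0$, so
\begin{equation}
\nu(A_F)<2^{-d/3}\qquad\text{for every query }F .
\label{eq:net}
\end{equation}

Draw $h^*\sim\nu$ and put $\cH=\cH_0\cup\{h^*\}$. Let $p_a$ be uniform on the $N_a$ points with label $a$. (If some $N_a=0$, use any valid instance.) The oracle returns $h^*$ if $h^*\in A_F$. Otherwise it returns the first minimizer in $\cH_0$.

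\textbf{An ideal experiment.} Let $q=tn_{\mathrm W}+n_{\mathrm U}+n_{\mathrm L}$. For small $c$, we have $q\le N^{1/6}$. In the ideal experiment, first draw all signals and the labels $a_1,\dots,a_q$ of the sampled points. For each $l$, choose $x_l$ uniformly among the $M_l\ge N-q$ unused points of $\{B(a_l)\}\times[N]$, and set $h^*(x_l)=a_l$. Label the remaining points independently according to $\nu$.

By Hoeffding's inequality, except with probability $2ke^{-2N^{1/3}}$,
\begin{equation}
|N_a-N\pi(a\mid B(a))|\le2N^{2/3}\qquad\text{for all }a .
\label{eq:counts}
\end{equation}
For such an outcome, the ratio of its real probability to its ideal probability is
\[
\prod_{l=1}^q\frac{M_l\,\pi(a_l\mid B(a_l))}{N_{a_l}}\ge1-O(qN^{-1/3}).
\]
The two experiments are therefore within total variation distance $O(N^{-1/6})$. We work in the ideal one.

\textbf{The posterior.} Let $\rho$ be the law of $h^*$ given the learner's data. These data reveal the profile $\xi$ of each bag. Under $\rho$, the label vector of each bag has law $Q(\cdot\mid\xi)$, and the labeled points are fixed. All other points have their $\nu$-marginals. Different bags and the other points are mutually independent.

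Put the $i$th members of the bags in group $i$, and all other points in group~$1$. Then Lemma~\ref{lem:halfspace} applies. Its quantity $\Delta$ is at most $4n_{\mathrm L}$ plus a sum of $n_{\mathrm W}$ i.i.d.\ variables in $[0,4t]$ with mean $\lambda(\cP)$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives
\[
\Pr\bigl[\Delta>4n_{\mathrm L}+2\lambda(\cP)n_{\mathrm W}+u\bigr]\le e^{-u/(4t)} .
\]
By \eqref{eq:net} and Lemma~\ref{lem:halfspace}, there is $c_1>0$ such that, for large $d$, the inequality $\Delta\le c_1d$ implies $\rho(A_F)\le2^{-c_1d}$ for every $F$. If $c\le c_1/8$, then $\Delta\le c_1d$ except with probability $e^{-c_1d/(8t)}$.

\textbf{The run of the learner.} Simulate the learner with the oracle that always returns the first minimizer in $\cH_0$. Its queries and its output $g$ are functions of the data and its own randomness. Given data with $\Delta\le c_1d$, the probability that $h^*\in A_F$ for some simulated query is at most $T2^{-c_1d}$. Outside this event, the actual run coincides with the simulated run.

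Fix $\varphi$ and $a$. Let $G_a$ be the number of points of $\{B(a)\}\times[N]$ at which $\varphi\circ g=a$. Given the data, the labels of unsampled points are independent of $g$. Except with probability $e^{-2N^{1/3}}$, at most $G_a\pi(a\mid B(a))+2N^{2/3}$ of these $G_a$ points have label $a$. Together with \eqref{eq:counts}, this gives
\[
\Pr[\varphi(g(X))=Y]\le\sum_a\pi_a\frac{G_a}N+O(N^{-1/3})
\le\sum_{B\in\cP}\max_{a\in B}\pi_a+O(N^{-1/3}).
\]
Take a union bound over $\varphi$ and $a$. For sufficiently small $c$ and large $d$, the advantage and the total failure probability are both at most $2^{-cd}$. \qed

\section{Proof of Theorem~\ref{thm:crypto}}
\label{app:crypto}

\subsection{Tools}

Two distributions are \emph{indistinguishable} if no polynomial-size circuit tells them apart with non-negligible advantage. Assumption (A) provides the following objects.

\begin{itemize}
\item An efficient obfuscator $\mathcal O$. It preserves the function computed by a circuit, and obfuscations of two equivalent circuits of equal size are indistinguishable.
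\item A puncturable pseudorandom function $F_K$ \citep{BW13,SW14}. For a set $T$ of at most two inputs, a punctured key $K\{T\}$ evaluates $F_K$ outside $T$. If $T$ is independent of $K$, the values on $T$ are indistinguishable from uniform given $K\{T\}$.
\item A perfectly binding, computationally hiding commitment $\mathrm{Com}$ \citep{Goldreich01}.
\item An injective function $G$ such that, for independent uniform $\Lambda,\zeta\in\{0,1\}^n$, the bit $\langle\zeta,\Lambda\rangle\bmod2$ is indistinguishable from uniform given $(G(\Lambda),\zeta)$ \citep{GL89}.
\end{itemize}

We also use polynomial reconstruction \citep{GS99}. Given at most $M$ distinct points in $\mathbb F\times\mathbb F$, whose first coordinates may repeat, one can list all polynomials of degree less than $n$ through more than $\sqrt{nM}$ of the points in time $\mathrm{poly}(M,n,|\mathbb F|)$.

\subsection{Construction}

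Append to each bag an independent member with label drawn from $\pi$, and write $t$ for the new size. Stability is preserved. Unlabeled points can now be taken from bags, so we consider only bags.

Since probabilities are rational, there is an integer $L$ with the following property. For each profile $\xi=(s,B_1,\dots,B_t)$ of positive probability, there are maps $f_{\xi,i}:\mathbb Z_L\to B_i$ such that $(f_{\xi,i}(\omega))_{i\le t}$ has law $Q(\cdot\mid\xi)$ for uniform $\omega\in\mathbb Z_L$. By stability,
\begin{equation}
f_{\xi,i}(\omega)\sim\pi(\cdot\mid B_i).
\label{eq:marginal}
\end{equation}

Put $\gamma=n^{-\kappa}/3$, $\beta=\gamma/8$, and $D=n/\beta^2$. Choose a prime $U$ and an integer $V$ with
\[
nD/\beta^3<U\le2nD/\beta^3,\qquad V=tU^{t-1}D/\beta .
\]
Let $\mathbb F=\mathbb Z_U$. The set of \emph{types} is $J=\mathbb F\times[V]$, of size $m=UV$. The first coordinate $u(j)$ of a type $j$ is its \emph{row}.

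\textbf{Scripts.} A \emph{script} is a tuple $w=(\xi,i,\bj,\eta)$. Here $\xi$ is a profile of positive probability, $i\in[t]$, $\bj=(j_1,\dots,j_t)\in J^t$, and $\eta\in\mathbb Z_L$. Its type is $j_i$ and its block is $B_i$. Let $W$ be the set of scripts, and let $W_{j,B}$ be those of type $j$ and block $B$. The set $W$ has polynomial size. Each $W_{j,B}$ is nonempty because of the appended member.

Let $\Gamma:J^t\times\mathbb F^t\to\mathbb Z_L$ be a table; it also has polynomial size. Regard $\Lambda\in\{0,1\}^n$ as the coefficient vector of a polynomial over $\mathbb F$ of degree less than $n$. Define
\[
\Lambda[\bj]=\bigl(\Lambda(u(j_1)),\dots,\Lambda(u(j_t))\bigr),
\qquad
\lab_\Lambda(w)=f_{\xi,i}\bigl(\eta+\Gamma(\bj,\Lambda[\bj])\bigr).
\]

\textbf{The target.} A \emph{core} is a triple $x=(j,B,r)\in J\times\cP\times\{0,1\}^n$. Regard $F_K(j,B,r)$ as an element of $W_{j,B}$ by reducing an $n$-bit output modulo $|W_{j,B}|$. The resulting bias is negligible. The target is
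\[
h(x)=\lab_\Lambda(F_K(x)).
\]

\textbf{The checker.} The circuit $\mathcal C^h$ takes a list $(B_j,r_j,z_j)_{j\in J}$ with $z_j\in[k]$, and one further core $x$. It outputs $h(x)$ if
\begin{equation}
\frac1m\sum_{j\in J}\Bigl(\one\{h(j,B_j,r_j)=z_j\}-\pi(z_j\mid B_j)\Bigr)\ge\gamma ,
\label{eq:test}
\end{equation}
and $\bot$ otherwise. Let $\Pi=\mathcal O(\mathcal C^h)$. Before obfuscation, every circuit in this appendix is padded to a common polynomial size.

\textbf{The problem.} Derive $K$, $\Lambda$, $\Gamma$, and the randomness of $\mathcal O$ from a seed $e\in\{0,1\}^n$ using a pseudorandom function. Let $\tau$ be a commitment to $e$. An input consists of a core, a commitment, an index, and a bit.

The model $\cH_n$ has one classifier for each seed and each choice of commitment randomness. It applies $h$ to the core if the input is well formed and carries the corresponding $\tau$. Otherwise it outputs $1$.

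To draw from $p_a$, choose $j$ uniformly, put $B=B(a)$, and choose $r$ uniformly subject to $h(j,B,r)=a$. Attach $\tau$, a uniform index into the description of $\Pi$, and the bit of $\Pi$ at that index. The instances are those for which all these constraints are satisfiable. They are realizable. The hard distribution uses a uniform seed and uniform commitment randomness; we will see that it gives an instance except with negligible probability.

Types and indices take $O(\log n)$ bits. This proves the last sentence of the theorem.

\subsection{Proof of Part (a)}

By perfect binding, every member of $\cH_n$ agrees with $h$ or with the constant $1$ on the support of an instance. Under any mixture of the $p_a$, types and indices are uniform. From polynomially many examples, the learner therefore recovers $\Pi$ and sees every type, with probability $1-o(1)$. It feeds the first example of each type, with its label, to $\Pi$.

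These examples are independent, and the left side of \eqref{eq:test} has mean
\[
\Pr[h(X)=\tilde Y]-\E\,\pi(\tilde Y\mid B),
\]
where $B$ is the block recorded in $X$. Suppose this mean is at least $2\gamma$. Since $m\gamma^2\ge n$, Hoeffding's inequality shows that the test passes with probability $1-o(1)$. Then $\Pi$, with this list fixed, computes $h$.

Otherwise, the accuracy of $h$ is within $2\gamma$ of, or below, that of the rule that guesses from $\pi(\cdot\mid B)$. Some deterministic function of $B$ is at least as accurate as that rule.

The learner uses fresh examples to choose, to accuracy $\gamma$, among all functions of $B$ and, if the test passed, $h$. Its excess risk is at most $3\gamma=n^{-\kappa}$. \qed

\subsection{Two Lemmas}

For a script $w=(\xi,i,\bj,\eta)$, a label $z$, and $\sigma\in\mathbb F^t$, put
\[
\psi(w,z;\sigma)=\one\{f_{\xi,i}(\eta+\Gamma(\bj,\sigma))=z\}-\pi(z\mid B_i).
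\]
Write $\bj(w)$ for the tuple of types in $w$.

\begin{lemma}
\label{lem:decode}
There is a deterministic polynomial-time algorithm with the following property for all but a negligible fraction of tables $\Gamma$. Given $\Gamma$ and any list $(w_j,z_j)_{j\in J}$ in which $w_j$ has type $j$, it outputs a set containing every $\Lambda\in\{0,1\}^n$ with
\begin{equation}
\frac1m\sum_{j\in J}\psi\bigl(w_j,z_j;\Lambda[\bj(w_j)]\bigr)\ge\frac\gamma2 .
\label{eq:half}
\end{equation}
\end{lemma}

\begin{proof}
Fix $M\ge D$ pairs $(w,z)$ with distinct tuples $\bj(w)$, and $D$ distinct values $\sigma$. The $MD$ variables $\psi(w,z;\sigma)$ use distinct entries of a uniform table, so they are independent. They have mean zero by \eqref{eq:marginal}, and each lies in an interval of length one. Their average is at least $\beta$ with probability at most $e^{-2\beta^2MD}=e^{-2nM}$.

The number of choices is at most $(k|W|)^MU^{tD}=e^{O(M\log n)}$. Summing over $M$, all but a negligible fraction of tables have the following property:
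\begin{quote}
$(*)$ For any $D$ or more pairs $(w,z)$ with distinct tuples $\bj(w)$, fewer than $D$ values of $\sigma$ give $\psi(w,z;\sigma)$ an average of at least $\beta$.
\end{quote}

Assume $(*)$. Sort the indices $j\in J$ into \emph{cells} according to the position $i$ of $w_j$ and the rows of the $t$ types in $\bj(w_j)$. There are at most $tU^t$ cells. Within a cell, the tuples $\bj(w_j)$ are distinct, since their $i$th entry is $j$. Moreover, $\Lambda[\bj(w_j)]$ is constant on the cell for every $\Lambda$. Call a cell \emph{large} if it has at least $D$ members. The other cells contain at most $tU^tD=\beta m$ indices in total.

The algorithm has three steps.
\begin{enumerate}
\item In each large cell, try all $\sigma\in\mathbb F^t$ and keep those with cell average at least $\beta$. For each $j$ in the cell, let $L_j$ be the set of $i$th entries of the kept values. By $(*)$, $|L_j|\le D$. In the other cells, put $L_j=\emptyset$.
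\item For each row $u$, let $L'_u$ contain the elements that occur in at least $\beta V$ of the $V$ sets $L_j$ with $u(j)=u$. Then $|L'_u|\le D/\beta$.
\item Run polynomial reconstruction on the at most $UD/\beta$ points $(u,y)$ with $y\in L'_u$. Keep the polynomials with coefficients in $\{0,1\}$.
\end{enumerate}

Suppose that $\Lambda$ satisfies \eqref{eq:half}. Call $j$ \emph{good} if its cell is large and has average at least $\beta$ at $\sigma=\Lambda[\bj(w_j)]$. Since $\psi\le1$, the fraction of good indices is at least $\gamma/2-2\beta=2\beta$. For good $j$, we have $\Lambda(u(j))\in L_j$.

It follows that at least $\beta U$ rows contain at least $\beta V$ good indices each. In these rows, $\Lambda(u)\in L'_u$. Our choice of $U$ gives $\beta U>\sqrt{nUD/\beta}$, so $\Lambda$ is output.
\end{proof}

\begin{lemma}
\label{lem:plant}
Fix one or two triples $(j_l,B_l,A_l)$ with $\emptyset\ne A_l\subseteq W_{j_l,B_l}$. Draw $K$. Then draw cores $x_l=(j_l,B_l,r_l)$ independently, with $r_l$ uniform subject to $F_K(x_l)\in A_l$. The cores together with the key punctured at them are indistinguishable from the same objects with unconstrained uniform $r_l$. Also, rejection sampling with $n|W|$ trials finds each $r_l$ except with negligible probability.
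\end{lemma}

\begin{proof}
The last claim holds for a random function, and hence for $F_K$.

Let $a(K)$ be the probability that unconstrained cores satisfy the constraints, and let $a_0=\prod_l|A_l|/|W_{j_l,B_l}|\ge|W|^{-2}$. Queries to $F_K$ estimate $a(K)$ to any inverse polynomial accuracy. Pseudorandomness therefore implies that $\E|a(K)-a_0|$ is negligible.

Conditioning the unconstrained experiment on the constraints gives the constrained experiment, except that $K$ is reweighted by $a(K)/\E\,a(K)$. Hence these two distributions are at negligible total variation distance.

In the unconstrained experiment, replace the values $F_K(x_l)$ by independent uniform scripts. Given the cores and the punctured key, this is indistinguishable. It remains so after conditioning on the constraints, which are efficiently testable and have inverse polynomial probability. After the replacement, the conditioning has no effect on the cores or the punctured key.
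\end{proof}

\subsection{Proof of Part (b)}

A \emph{view} consists of polynomially many bags and two independent labeled test examples $(X^1,Y^1),(X^2,Y^2)$. We describe experiments whose consecutive views are indistinguishable.

\textbf{Experiment 0.} This is the real experiment, with cores drawn by rejection sampling as in Lemma~\ref{lem:plant}.

\textbf{Experiment 1.} Replace $\tau$ by a commitment to $0^n$. Then replace $K$, $\Lambda$, $\Gamma$, and the randomness of $\mathcal O$ by independent random values. The first change is justified by hiding and the second by pseudorandomness.

A core of type $j$ and label $a$ is now drawn subject to $F_K(x)\in A_{j,a}$, where
\[
A_{j,a}=\{w\in W_{j,B(a)}:\lab_\Lambda(w)=a\}.
\]
This set is nonempty by \eqref{eq:marginal}. By Lemma~\ref{lem:plant}, polynomially many runs of rejection sampling, including one for every pair $(j,a)$, all succeed except with negligible probability. Success is efficiently observable, so the same holds in Experiment~0. This also shows that a random seed gives a valid instance.

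\textbf{Experiment 2.} The hidden variables of a bag can be generated as follows. Draw its profile $\xi$, uniform types $\bj\in J^t$, and a uniform $\omega\in\mathbb Z_L$. Put $Y_i=f_{\xi,i}(\omega)$. Define
\begin{equation}
\eta=\omega-\Gamma(\bj,\Lambda[\bj]),\qquad w_i=(\xi,i,\bj,\eta).
\label{eq:offset}
\end{equation}
Then $w_i\in A_{j_i,Y_i}$. In Experiment~2, the core of the $i$th member is drawn subject to $F_K(x)=w_i$, instead of $F_K(x)\in A_{j_i,Y_i}$.

We change one core $x$ at a time. Fix $\Lambda$, $\Gamma$, and all profiles, types, labels and scripts. These are independent of $K$. Under either constraint, $h(x)=Y_i$. So in both cases we may implement $h$ inside the checker by the punctured key $K\{x\}$ and the stored label $Y_i$. The checker computes the same function, so this change is indistinguishable.

All other cores can be sampled with $K\{x\}$, since their trials hit $x$ with negligible probability. The view is now the same efficient randomized function of $(x,K\{x\})$ in both cases. By Lemma~\ref{lem:plant}, both versions of this pair are indistinguishable from the unconstrained version. Security is non-uniform, so the negligible bounds hold uniformly over the values we fixed. Summing over the polynomially many cores proves that Experiments~1 and~2 are indistinguishable.

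By \eqref{eq:offset}, the offsets $\eta$ are uniform and independent of everything else used to generate the bags. From now on we draw them directly. \emph{The bags are then generated without $\Lambda$.}

\textbf{Experiment 3.} Puncture $K$ at the two test cores and store their labels $Y^1,Y^2$ in the checker. This does not change its function. Sample the bags with the punctured key. By Lemma~\ref{lem:plant}, we may then draw the strings $r$ of the test cores uniformly. The two cores are distinct except with negligible probability.

For $\Lambda'\in\{0,1\}^n$, let $h_{\Lambda'}$ equal the stored labels on the test cores and $\lab_{\Lambda'}\circ F_K$ elsewhere. The checker is now $\mathcal C^{h_\Lambda}$, and it is the only place where $\Lambda$ is used.

\textbf{Experiment 4.} Draw a uniform $\zeta$, and put $y=G(\Lambda)$ and $b=\langle\zeta,\Lambda\rangle\bmod2$. Replace the checker by the following circuit. It stores $y$, $\zeta$, $b$, $\Gamma$, the punctured key, and the test cores with their labels.
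\begin{enumerate}
\item Compute $w_j=F_K(j,B_j,r_j)$ for every $j$. At a test core, use a fixed element of $W_{j,B_j}$ instead.
\item Run the algorithm of Lemma~\ref{lem:decode} on $(w_j,z_j)_{j\in J}$.
\item If its output contains $\Lambda'$ with $G(\Lambda')=y$ and $\langle\zeta,\Lambda'\rangle\equiv b\pmod 2$, evaluate $\mathcal C^{h_{\Lambda'}}$ on the input. Otherwise output $\bot$.
\end{enumerate}

Suppose that $\Gamma$ is not exceptional in Lemma~\ref{lem:decode}. We claim that this circuit is equivalent to $\mathcal C^{h_\Lambda}$. By injectivity, only $\Lambda'=\Lambda$ can pass step~3. So the circuit outputs $\bot$ whenever $\mathcal C^{h_\Lambda}$ does.

Conversely, suppose that $h_\Lambda$ passes \eqref{eq:test}. At most two terms involve test cores, and $2/m\le\gamma/2$. Hence $\Lambda$ satisfies \eqref{eq:half} and is found in step~2. The circuits are therefore equivalent, and their obfuscations are indistinguishable.

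\textbf{Experiment 5.} Experiment~4 uses $\Lambda$ only through $(y,\zeta,b)$. Replace $b$ by $1-b$. Both bits are indistinguishable from a uniform bit given $(y,\zeta)$, so this change is indistinguishable. No $\Lambda'$ can now pass step~3.

\textbf{Experiment 6.} Replace the circuit by the equivalent circuit that always outputs $\bot$.

\medskip
In Experiment~6, the bags and the test inputs depend on $Y^1,Y^2$ only through their blocks. Given everything else, these labels are independent with laws $\pi(\cdot\mid B(Y^l))$. Run the learner on the bags to obtain $\hat h$. Fix $\varphi$, put $g=\varphi\circ\hat h$, and consider the bounded, efficiently computable statistic
\[
\prod_{l=1}^2\Bigl(\one\{g(X^l)=Y^l\}-\pi\bigl(g(X^l)\mid B(Y^l)\bigr)\Bigr).
\]
Its expectation is zero in Experiment~6. It is therefore negligible in the real experiment. There it equals $\E\,\delta_\varphi^2$, where, for a fixed instance and output,
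\[
\delta_\varphi=\Pr[g(X)=Y]-\E\,\pi\bigl(g(X)\mid B(Y)\bigr).
\]
The last expectation is at most $\sum_B\max_{a\in B}\pi_a$. Hence $\adv_\cP(\hat h)\le\sum_\varphi|\delta_\varphi|$, which has negligible expectation. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}
\label{app:dichotomy}

In both versions, Theorem~\ref{thm:upper} shows that (i) implies (ii) and (iii).

For the realizable converse, suppose that $\cP^*$ has a block with two or more classes. Then $\sum_B\max_{a\in B}\pi_a\le1-\pi_{\min}$. Theorems~\ref{thm:oracle} and~\ref{thm:crypto}, applied to the stable partition $\cP^*$, force error at least $\pi_{\min}-o(1)$. Thus (ii) and (iii) fail.

For the agnostic converse, suppose that the scheme is not rewritable. By Lemma~\ref{lem:rank}, there is $v\in\mathbb R^k$ with $\|v\|_\infty=1$ that is orthogonal to $\pi$ and to every $q_{i,s}$. It can be chosen rational if the scheme is rational.

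Define a binary scheme with uniform prior as follows. Draw $(Y_1,\dots,Y_t,S)\sim Q$, and then draw independent $Z_i\in\{\pm1\}$ with means $v_{Y_i}$. The hidden labels are the $Z_i$, and the signal is $S$. Since
\[
\E\bigl[Z_i\one\{S=s\}\bigr]=\langle q_{i,s},v\rangle=0,
\]
the trivial partition is stable for this binary scheme.

Take the random hard instance $(p_+,p_-)$ given by Theorem~\ref{thm:oracle} or Theorem~\ref{thm:crypto}, and let $Z=h^*(X)$ be its label. Define an instance of the original scheme by
\[
p_a=\frac{1+v_a}2\,p_++\frac{1-v_a}2\,p_- .
\]
Its bags have exactly the law of the binary bags. Its marginal is $p=(p_++p_-)/2$, since $\langle\pi,v\rangle=0$. Moreover, $p_a$ has density $1+v_aZ$ with respect to $p$.

Rename the outputs $+1$ and $-1$ of the model as $a_+\in\arg\max_av_a$ and $a_-\in\arg\min_av_a$. The ERM oracle carries over directly. The supervised learner carries over after training labels outside $\{a_+,a_-\}$ are replaced by fair coins. This replacement shifts the errors of all $\{a_+,a_-\}$-valued classifiers by the same amount.

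For the balanced loss $\ell(b,a)=(\pi_{\min}/\pi_a)\one\{b\ne a\}$, every classifier $g$ has
\[
R_\ell(g)=\pi_{\min}\bigl(k-1-\E[Z\,v_{g(X)}]\bigr).
\]
The vector $v$ takes both signs, so the renamed target attains $\E[Zv_{g(X)}]=(v_{a_+}-v_{a_-})/2\ge1/2$.

Now let $\hat h$ be the output of an efficient learner. For each $b\in[k]$, apply the binary lower bound to the classifier that predicts $+1$ exactly when $\hat h=b$. Its advantage is $|\E[Z\one\{\hat h(X)=b\}]|$, so this quantity has expectation $o(1)$. Summing over $b$ shows that $|\E[Zv_{\hat h(X)}]|$ also has expectation $o(1)$. The excess risk is therefore at least $\pi_{\min}/2-o(1)$ with probability $1-o(1)$, and (ii) and (iii) fail. \qed

\end{document}
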